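\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathcal I}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Bas}{\mathcal B}
\newcommand{\Grad}{\mathcal G}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Prescribing $n^2-n+1$ Pareto eigenvalues\\ of a matrix of large order}
\author{Claude}
\date{Autonomous unpublished manuscript}

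\begin{document}
\maketitle

\begin{abstract}
The Pareto spectrum of $A\in\R^{n\times n}$ consists of the real numbers
$\lambda$ for which the system $0\leq x\perp Ax-\lambda x\geq0$ has a
nonzero solution. The inverse Pareto eigenvalue problem asks for a matrix
of order $n$ whose Pareto spectrum contains $p$ given real numbers. Let
$q_n$ be the largest $p$ for which it is solvable for all data. Our main
result is that
$$
    q_n=n^2-n+1\qquad\text{for every } n\geq1500.
$$
In these orders any $n^2-n+1$ real numbers, whatever their spacing, are
regular Pareto eigenvalues of one matrix with positive off-diagonal
entries, and almost no set with one more element is contained in a Pareto
spectrum. The formula also holds for $n\leq3$, and in every order we prove
$n^2-n-8\leq q_n\leq n^2-n+1$. The proof reduces the problem to a rigidity
property of the triangles of weight zero in a weighted complete digraph.
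We also prescribe the whole spectrum: every set of $p\geq1$ real numbers is
exactly the Pareto spectrum of a matrix of order $\lceil\sqrt p\,\rceil+5$,
while almost every such set requires order at least $\sqrt p$.
\end{abstract}

\section{Introduction}

The \emph{Pareto spectrum} $\Pi(A)$ of a matrix
$A=(a_{ij})\in\R^{n\times n}$ is the set of all $\lambda\in\R$ for which
the system
\begin{equation}\label{eq:eicp}
    x\geq0,\qquad Ax-\lambda x\geq0,\qquad
    \langle x,Ax-\lambda x\rangle=0
\end{equation}
has a solution $x\neq0$. Its elements are the \emph{Pareto eigenvalues} of
$A$. Seeger~\cite[Theorem~4.1]{Seeger1999} showed that each of them is
produced by a support, as an eigenvalue of the corresponding principal
submatrix subject to sign conditions.

Much work has been devoted to the size of $\Pi(A)$. Its maximum $c_n$ in
order $n$, the Pareto capacity, is at least $3(2^{n-1}-1)$ by a theorem of
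Seeger and Vicente-P\'erez~\cite{SeegerVicente2011}. Baillon and
Seeger~\cite{BaillonSeeger2021} found $c_3=9$. Adly classified the ways in
which nine values can be distributed among the supports in order
three~\cite{Adly2026a}, and used this classification to obtain
$c_4=23$~\cite{Adly2026b}.

Here we ask which numbers a Pareto spectrum can contain. The \emph{inverse
Pareto eigenvalue problem} was introduced by Gajardo and
Seeger~\cite{GajardoSeeger2012}: given a finite set $\Lambda\subset\R$,
find $A\in\R^{n\times n}$ with $\Lambda\subseteq\Pi(A)$. We call
$$
    q_n:=\max\bigl\{p:\text{ every }\Lambda\subset\R\text{ with }|\Lambda|=p
    \text{ lies in }\Pi(A)\text{ for some }A\in\R^{n\times n}\bigr\}
$$
the \emph{inverse capacity} of order $n$. Numerical methods for the inverse
problem were developed in
\cite{GajardoSeeger2012,GajardoSeeger2013,AdlyLe2023}. In
\cite{GajardoSeeger2013} the condition $|\Lambda|\leq n^2$ is imposed to
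avoid overdetermination. In the other direction, $n(n+1)/2$ values can
always be prescribed by giving one to each singleton and one to each pair;
compare \cite{GajardoSeeger2012}. We know of no earlier result that
guarantees solvability for all data beyond $(\frac12+o(1))n^2$ values.

Two results of \cite{Adly2026a} are the starting point of this paper. The
first is that positive diagonal similarity preserves the Pareto spectrum
\cite[Proposition~2.4]{Adly2026a}. It leaves only $n^2-n+1$ effective
parameters, which is also the classical number of independent principal
minors~\cite{Stouffer1924}. Since $n^2-n+1=1+2\binom n2$, one would like
every pair of indices to produce two values. The second result rules this
out: the pairs that do so form a triangle-free graph, and supports of size
at most two produce no more than $\frac34n^2+O(n)$ values
\cite[Theorem~3.3 and Corollary~3.4]{Adly2026a}. Larger supports are
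therefore needed, and their equations are coupled.

We show that all the effective parameters can nevertheless be used,
whatever the data, once the order is large. Theorem~\ref{thm:main} states
that
$$
    q_n=n^2-n+1\qquad\text{for } n\geq1500.
$$
The realizing matrix has positive off-diagonal entries, and the prescribed
values are regular. They are produced by the $n$ singletons, by $n^2-2n$
triples, and by one support of size four. The same formula for $q_n$ holds
for $n\leq3$ (Proposition~\ref{prop:small}). For $4\leq n<1500$ we do not
determine $q_n$ exactly, but Theorem~\ref{thm:all-orders} gives
$$
    n^2-n-8\leq q_n\leq n^2-n+1\qquad\text{for every } n\geq1.
$$

The matrices just described may have exponentially many further Pareto
eigenvalues. At the cost of $O(n)$ prescribed values, all unwanted ones can
be avoided. By Theorem~\ref{thm:whole}, the equation
$$
    \Pi(A)=\Lambda
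$$
has a solution of order $n\geq6$ whenever
$1\leq|\Lambda|\leq(n-4)(n-5)+2$. Hence the least order in which all sets
of $p$ real numbers are Pareto spectra lies between $\sqrt p$ and
$\lceil\sqrt p\,\rceil+5$.

We outline the proof of the main result. Take off-diagonal entries of size
$e^{s\ell_{ij}}$ with $s$ large. The Perron root of a principal submatrix
is then governed by its cycles of largest mean weight for $\ell$, a
principle familiar from \cite{Friedland1986,AkianBapatGaubert1998}. If all
cycles of length two have negative weight, each triangle of weight zero
gives an equation that is nearly linear in the logarithms of the entries.
Linearly independent triangles can thus be given arbitrary values above the
diagonal entries. This yields at most $n^2-n$ values, because $s$ is still
free. The main difficulty is that the last value must determine $s$, and
must force it to be large for all data. We arrange this with a weighting
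that is determined by its triangles of weight zero, up to the obvious
symmetries, and that also has two triangles of exponentially small negative
weight. An averaging argument decides which value goes to which triple.

Section~\ref{sec:definitions} fixes the notation.
Section~\ref{sec:upper} contains the upper bound and the orders $n\leq3$.
Section~\ref{sec:tight} introduces tight triangles and proves the bound
valid in every order. The rigid weighting is built in
Section~\ref{sec:rigid} and used in Section~\ref{sec:main} to prove the
main theorem. Section~\ref{sec:whole} treats whole spectra.

\section{Supports, cycles, and regularity}
\label{sec:definitions}

We use the terminology of \cite{Adly2026a}. A \emph{support} is a nonempty
subset $J$ of $\Ind_n:=\{1,\ldots,n\}$, and $A_J$ is the corresponding
principal submatrix. The support $J$ \emph{produces} $\lambda$ when some
vector $u$ satisfies
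$$
    A_Ju=\lambda u,\qquad u>0,\qquad A_{J^{\mathrm c},J}u\geq0.
$$
By \cite[Theorem~4.1]{Seeger1999}, $\Pi(A)$ is the set of values produced
by at least one support. The production is \emph{regular} if $\lambda$ is
an algebraically simple eigenvalue of $A_J$ and all components of the
outside slack $A_{J^{\mathrm c},J}u$ are positive. In that case $\lambda$
is a regular Pareto eigenvalue in the sense of \cite{BaillonSeeger2020}.

Call $A$ \emph{essentially positive} if $a_{ij}>0$ for all $i\neq j$. Then
$A_J+\gamma\Id$ is a positive matrix for large $\gamma$. By Perron's
theorem \cite[Chapter~8]{HornJohnson2013}, every support $J$ produces
exactly one value, and produces it regularly. We denote this value by
$r_J(A)$. It depends continuously on $A$, it is at least
$\max_{i\in J}a_{ii}$, and it has a positive left eigenvector. In
particular, $r_{\{i\}}(A)=a_{ii}$.

Let $E$ be the set of \emph{arcs} $(i,j)$ with $i,j\in\Ind_n$ and
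$i\neq j$. For distinct indices $i_1,\ldots,i_k$ with $k\geq2$, the
\emph{cycle} $C=[i_1,\ldots,i_k]$ consists of the arcs
$(i_1,i_2),\ldots,(i_k,i_1)$. Its vertex set is $V(C)$, and $C$ \emph{lies
in} $J$ if $V(C)\subseteq J$. A \emph{triangle} is a cycle of length three.
Five cycles lie in a triple: three of length two and two triangles. We
identify a cycle with its incidence vector in $\R^E$, and for $g\in\R^E$ we
write
$$
    g(C)=g[i_1,\ldots,i_k]:=\sum_{(i,j)\in C}g_{ij}.
$$
The \emph{gradients} $g_{ij}=\phi_j-\phi_i$, where $\phi\in\R^n$, form a
subspace $\Grad\subseteq\R^E$ of dimension $n-1$. They vanish on every
cycle.

For an essentially positive matrix $A$ and $\mu>\max_ia_{ii}$, set
$$
    w_C(\mu):=\prod_{(i,j)\in C}\frac{a_{ij}}{\mu-a_{ii}}.
$$
These products locate $r_J(A)$ relative to $\mu$.

\begin{lemma}\label{lem:cycles}
Let $A$ be essentially positive, let $\mu>\max_ia_{ii}$, and let $J$ be a
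support.
\begin{enumerate}
\item[(i)] If $|J|=3$ and the numbers $w_C(\mu)$ of the five cycles in $J$
sum to $1$, then $r_J(A)=\mu$.
\item[(ii)] If $w_C(\mu)>1$ for a cycle $C$ in $J$, or if
$w_{[i,j,k]}(\mu)+w_{[i,j,l]}(\mu)>1$ for distinct $i,j,k,l\in J$, then
$r_J(A)>\mu$.
\item[(iii)] There is $\sigma>0$, depending only on $|J|$, such that
$r_J(A)<\mu$ whenever $w_C(\mu)\leq\sigma$ for all cycles $C$ in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $|J|\geq2$. Let $M$ be the matrix indexed by $J$ with zero
diagonal and off-diagonal entries $a_{ij}/(\mu-a_{ii})$. It is nonnegative
and irreducible, so its spectral radius $\rho$ has an eigenvector $u>0$.
Then
$$
    (A_J-\mu\Id)u=(\rho-1)\diag(\mu-a_{ii})_{i\in J}\,u.
$$
Multiplying by a positive left eigenvector of $A_J$ shows that
$r_J(A)-\mu$ has the sign of $\rho-1$.

In (i), the characteristic polynomial of $M$ is $t^3-Pt-Q$. Here $P>0$ is
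the sum of $w_C(\mu)$ over the cycles of length two, and $Q>0$ is the sum
over the triangles. This polynomial has exactly one positive root, and
$P+Q=1$ gives $\rho=1$.

In (ii), replace by zero all entries of $M$ outside the given cycle or the
two given triangles. The spectral radius does not increase. It becomes
$w_C(\mu)^{1/|V(C)|}$ in the first case and
$(w_{[i,j,k]}(\mu)+w_{[i,j,l]}(\mu))^{1/3}$ in the second. Hence $\rho>1$.

For (iii), the nonleading coefficients of the characteristic polynomial of
$M$ are polynomials without constant term in the numbers $w_C(\mu)$. If
these numbers are small enough, all roots have modulus less than $1$.
\end{proof}

Our equations will be solved with the Poincar\'e--Miranda theorem
\cite{Kulpa1997}, in the following form. Let $F=(F_1,\ldots,F_d)$ be
continuous on a box $\prod_{k=1}^d[\alpha_k,\beta_k]$. If, for each $k$, we
have $F_k\leq0$ on the face $x_k=\alpha_k$ and $F_k\geq0$ on the face
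$x_k=\beta_k$, then $F$ has a zero in the box.

\section{The dimension bound and orders up to three}
\label{sec:upper}

We begin with the obstruction. It rests on the classical count of
independent principal minors \cite{Stouffer1924}, and we include the short
argument.

\begin{proposition}\label{prop:upper}
Let $n,p\geq1$. The points $(\lambda_1,\ldots,\lambda_p)\in\R^p$ such that
$\{\lambda_1,\ldots,\lambda_p\}\subseteq\Pi(A)$ for some
$A\in\R^{n\times n}$ lie in a semialgebraic set of dimension at most
$n^2-n+1$. For $p>n^2-n+1$ they form a null set. In particular,
$$
    q_n\leq n^2-n+1.
$$
\end{proposition}

\begin{proof}
Let $\Phi$ be the polynomial map sending $A$ to the family $(\chi_J)_J$ of
the characteristic polynomials of its principal submatrices. It is
invariant under positive diagonal similarity. Thus the kernel of its
differential at $A$ contains $DA-AD$ for every diagonal matrix $D$. If no
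entry of $A$ is zero, these matrices form a space of dimension $n-1$. The
differential therefore has rank at most $n^2-n+1$ on a dense set, and hence
everywhere.

We use the standard properties of semialgebraic dimension
\cite[Chapter~2]{BCR1998}. The image $Y$ of $\Phi$ is semialgebraic. If it
has dimension $d$, some coordinate projection of $Y$ to $\R^d$ has interior
points, and Sard's theorem gives $d\leq n^2-n+1$. The set
$$
    \Bigl\{\bigl((\chi_J)_J,\lambda\bigr)\in Y\times\R^p:\
    \prod_J\chi_J(\lambda_k)=0\text{ for }1\leq k\leq p\Bigr\}
$$
has finite fibres over $Y$, because the $\chi_J$ are monic. Its dimension
is thus at most $d$, and so is that of its projection to $\R^p$. This
projection contains all the points in the statement.
\end{proof}

In order three, one pair producing two values is enough to reach the bound.

\begin{proposition}\label{prop:small}
We have $q_1=1$, $q_2=3$, and $q_3=7$.
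\end{proposition}

\begin{proof}
Only the lower bounds remain, and the case $n=1$ is clear. Let
$\lambda_1<\cdots<\lambda_7$. Put
$\chi(t):=(t-\lambda_1)(t-\lambda_2)$ and
$d:=\lambda_1+\lambda_2-\lambda_3<\lambda_1$. Define the positive numbers
$$
    \kappa:=\chi(\lambda_3),\qquad
    \pi_1:=(\lambda_5-\lambda_3)(\lambda_5-\lambda_4),\qquad
    \pi_2:=(\lambda_6-d)(\lambda_6-\lambda_4).
$$
Then $\chi(t)=(t-\lambda_3)(t-d)+\kappa$. For
$\theta\geq\theta_0:=\kappa/(\lambda_6-d)$, consider
$$
    A(\theta):=
    \begin{pmatrix}
        \lambda_3&-\kappa&\theta\\
        1&d&1\\
        \pi_1/\theta&\pi_2&\lambda_4
    \end{pmatrix}.
$$
Its proper supports have the following positive eigenvectors.
$$
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|c|c}
J&\lambda&u\\ \hline
\{1,2\}&\lambda_1,\ \lambda_2&(\lambda-d,\,1)^\top\\
\{1\}&\lambda_3&1\\
\{3\}&\lambda_4&1\\
\{1,3\}&\lambda_5&(\theta,\,\lambda_5-\lambda_3)^\top\\
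\{2,3\}&\lambda_6&(1,\,\lambda_6-d)^\top
\end{array}
$$
The outside slack in the last line is $\theta(\lambda_6-d)-\kappa\geq0$,
and the other slacks involve only positive entries. So these six values are
produced. The first two lines also apply to the leading block of order two,
which gives $q_2\geq3$.

Now let $t:=\lambda_7$. The vector $(x_1,x_2,1)^\top$ with
$$
    x_1:=\frac{\theta(t-d)-\kappa}{\chi(t)}>0,\qquad
    x_2:=\frac{1+x_1}{t-d}>0
$$
satisfies the first two rows of $A(\theta)x=tx$. The third row reads
$$
    F(\theta):=\pi_1x_1/\theta+\pi_2x_2+\lambda_4-t=0.
$$
We have $F(\theta)\to+\infty$ as $\theta\to+\infty$. At $\theta_0$ we have
$x_1=\theta_0(t-\lambda_6)/\chi(t)$, and therefore
$$
    F(\theta_0)=-(t-\lambda_6)\left[1-\frac{\pi_1}{\chi(t)}
    +\frac{\lambda_6-\lambda_4}{t-d}
    \Bigl(1-\frac{\kappa}{\chi(t)}\Bigr)\right].
$$
This is negative, since $\chi(t)$ exceeds both $\pi_1$ and $\kappa$. At a
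zero $\theta>\theta_0$ of $F$, the full support produces $\lambda_7$.
\end{proof}

Thus a matrix of order three can have nine Pareto eigenvalues, but exactly
seven can be chosen freely.

\section{Tight triangles and a bound in every order}
\label{sec:tight}

The lower bounds in higher order come from the following notion.

\begin{definition}\label{def:tight}
A weighting $\ell\in\R^E$ is \emph{admissible} if
$\ell_{ij}+\ell_{ji}\leq-1$ for all $i\neq j$. A triangle $T$ is
\emph{tight} if $\ell(T)=0$. The \emph{rank} of $\ell$ is the dimension of
the subspace of $\R^E$ spanned by its tight triangles.
\end{definition}

A triangle and its reverse together make up three cycles of length two.
Hence, for a tight triangle $T$ of an admissible weighting,
\begin{equation}\label{eq:dominant}
    \ell(C)\leq-1\qquad\text{for the four cycles }C\neq T\text{ in }V(T).
\end{equation}
In particular, distinct tight triangles have distinct vertex sets.
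Independent tight triangles can be given values independently.

\begin{proposition}\label{prop:transfer}
Let $\ell$ be admissible, and let $\Bas$ be a linearly independent set of
tight triangles. Let $d_1,\ldots,d_n\in\R$, and let $\mu_T>\max_id_i$ for
$T\in\Bas$; repetitions are allowed. There is a constant $\Gamma$ such
that, for every sufficiently large $s$, some essentially positive matrix
$A$ satisfies
$$
    a_{ii}=d_i,\qquad |\log a_{ij}-s\ell_{ij}|\leq\Gamma\quad(i\neq j),
    \qquad r_{V(T)}(A)=\mu_T\quad(T\in\Bas).
$$
Consequently, $q_n\geq n+\operatorname{rank}\ell$.
\end{proposition}

\begin{proof}
By independence there is a linear map $R:\R^{\Bas}\to\R^E$ with
$(Rv)(T)=v_T$ for all $v$ and all $T\in\Bas$. Put
$y_T:=\sum_{i\in V(T)}\log(\mu_T-d_i)$. For $u\in[-1,1]^{\Bas}$, define
$$
    g:=s\ell+R(y+u),\qquad a_{ii}:=d_i,\qquad a_{ij}:=e^{g_{ij}}.
$$
The vector $g-s\ell$ is bounded independently of $s$ and $u$. We have
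$w_T(\mu_T)=e^{u_T}$, so \eqref{eq:dominant} gives, uniformly in $u$,
$$
    F_T(u):=\sum_{C\text{ in }V(T)}w_C(\mu_T)-1=e^{u_T}-1+O(e^{-s}).
$$
For large $s$ this is negative when $u_T=-1$ and positive when $u_T=1$. The
Poincar\'e--Miranda theorem provides a common zero of the $F_T$, and
Lemma~\ref{lem:cycles}(i) applies there.

For the last assertion, take $|\Bas|=\operatorname{rank}\ell$. Given
$n+|\Bas|$ distinct numbers, use the $n$ smallest as the $d_i$ and the
others as the $\mu_T$. The singletons produce the $d_i$.
\end{proof}

It remains to find weightings of large rank. Most of their entries will
come from orienting pairs of indices. We write
\begin{equation}\label{eq:orientation}
    i\to j\qquad\text{to mean}\qquad \ell_{ij}=1,\quad\ell_{ji}=-2.
\end{equation}
If $i\to j$, $j\to k$, and $i\to k$, then $[i,j,k]$ is tight. We shall also
use the identity
\begin{equation}\label{eq:four}
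    h[i,j,k]+h[i,k,l]-h[i,j,l]-h[j,k,l]=h[i,k]-h[j,l],
\end{equation}
valid for every $h\in\R^E$ and all distinct $i,j,k,l$. Two explicit
weightings come within a constant of the upper bound.

\begin{theorem}\label{thm:all-orders}
We have $q_n\geq n^2-2n$ for $n\geq4$, and $q_n\geq n^2-n-5$ for $n\geq9$.
Hence, for every $n\geq1$,
$$
    n^2-n-8\leq q_n\leq n^2-n+1.
$$
\end{theorem}

\begin{proof}
Throughout the proof, $h\in\R^E$ vanishes on all tight triangles. If $D$
further linear conditions force $h=0$, then the rank is at least
$n(n-1)-D$, and Proposition~\ref{prop:transfer} gives $q_n\geq n^2-D$.

Let $m\geq4$, and put $i\to j$ for $1\leq i<j\leq m$. Impose the $m+1$
conditions
\begin{equation}\label{eq:chain}
    h[2,m]=0,\qquad h_{1m}=0,\qquad h_{j,j+1}=0\quad(1\leq j<m).
\end{equation}
Identity \eqref{eq:four} for the indices $1,2,k,m$ gives $h[1,k]=0$ for
$3\leq k<m$. For the indices $1,j,j+1,l$ it then gives $h[j,l]=0$ whenever
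$2\leq j$ and $j+2\leq l\leq m$. Thus, if $i+2\leq k\leq m$ and
$(i,k)\neq(1,m)$, the tight triangle $[i,i+1,k]$ yields
$$
    h_{ik}=-h_{ki}=h_{i,i+1}+h_{i+1,k}.
$$
By induction on $k-i$, the vector $h$ vanishes on all arcs inside
$\Ind_m$, except possibly the $m-1$ arcs $(j+1,j)$. For $n=m$ we may
therefore take $D=2n$, which proves the first bound.

Now let $n=m+2$ with $m\geq7$, and call the two additional indices $v$ and
$v'$. For $j\in\Ind_m$, put $j\to v$ and $v'\to j$ if $j$ is odd, and put
$v\to j$ and $j\to v'$ if $j$ is even. Set $\ell_{vv'}=\ell_{v'v}=-2$. This
weighting is admissible. We keep the conditions \eqref{eq:chain}.

Fix $z\in\{v,v'\}$. Let $I:=\{j\in\Ind_m:j\to z\}$ and
$O:=\Ind_m\setminus I$; these are the two parity classes. Write
$x_i:=h_{zi}$ and $y_j:=-h_{jz}$. The triangle $[z,i,j]$ is tight if $i<j$
have the same parity, and also if $i\in O$, $j\in I$, and $i>j$. Hence
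$x_i=y_j$ in the first case, and in the second case provided that
$i\geq j+3$.

By the first case, within each parity class all $x_i$ except the last and
all $y_j$ except the first have a common value. Put $\iota:=\min I$ and
$\omega:=\max O$. Since $m\geq7$, we have $\omega\geq\iota+5$, and the
second case gives
$$
    y_{\iota+2}=x_\omega=y_\iota=x_{\omega-2}.
$$
So all the $x_i$ and $y_j$ are equal, except possibly $x_{\max I}$ and
$y_{\min O}$. Three conditions make all of them zero. We impose these for
both choices of $z$.

For $j<m$, choose $z$ with $j\to z\to j+1$. The tight triangle $[z,j+1,j]$
gives $h_{j+1,j}=0$. The tight triangles $[v,2,v']$ and $[v',1,v]$ give
$h_{v'v}=h_{vv'}=0$. Thus $h=0$, and we may take $D=(m+1)+6=n+5$.

The final assertion follows from these two bounds and from
Propositions~\ref{prop:upper} and~\ref{prop:small}.
\end{proof}

\begin{remark}\label{rem:one-short}
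Both $\ell$ and the gradients vanish on tight triangles, and an admissible
weighting is not a gradient when $n\geq2$. Its rank is therefore at most
$n^2-2n$. Proposition~\ref{prop:transfer} alone can never give more than
$n^2-n$ values.
\end{remark}

\section{A rigid weighting}
\label{sec:rigid}

In this section and the next one, $n\geq1500$, and
$$
    N:=n^2-2n,\qquad K:=700N,\qquad L:=\lfloor n/20\rfloor,\qquad
    \varepsilon:=3\cdot2^{-L}.
$$
We shall need the inequality
\begin{equation}\label{eq:epsilon}
    \varepsilon^{-1}\geq12KN.
\end{equation}
It follows from $2^{n/20}\geq50400\,n^4$. At $n=1500$ the left-hand side is
$2^{75}$ and the right-hand side is less than $2^{60}$, and their ratio
increases for $n\geq1500$.

\subsection{A chain of pentagons}

We first define $\ell$ on a set $Z$ of $3L+4$ indices. Put
$\delta_k:=3\cdot2^{-k}$. Start with two indices and an arc $e_0$ between
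them, of weight $1=-2+\delta_0$.

Let $1\leq k\leq L$, and suppose that we have an arc $e_{k-1}$ of weight
$-2+\delta_{k-1}=-2+2\delta_k$. Write $e_{k-1}=(v_3,v_1)$ and take three
new indices $v_2,v_4,v_5$. With subscripts modulo $5$, give the
\emph{sides} and \emph{chords} of this $k$th pentagon the following
weights.
$$
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
i&1&2&3&4&5\\ \hline
\text{side }(v_i,v_{i+1})
  &1-\delta_k&1-\delta_k&-2+\delta_k&1-\delta_k&-2+\delta_k\\
\text{chord }(v_{i+2},v_i)
  &-2+2\delta_k&1&1&1&1
\end{array}
$$
The first chord is $e_{k-1}$, and each of the other nine arcs has a new
endpoint. The five triangles $[v_i,v_{i+1},v_{i+2}]$ are tight. Set
$e_k:=(v_3,v_4)$.

Let $(z_1,z_2)$ be the first side of the last pentagon. Its weight is
$1-\varepsilon$. Add two new indices $z_3,z_4$, and give the arcs
$(z_2,z_3)$ and $(z_2,z_4)$ weight $1$. All remaining arcs inside $Z$
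receive weight $-2$. On each pair of $Z$, one arc has weight $-2$ and the
other has weight at most $1$.

Put $J_*:=\{z_1,z_2,z_3,z_4\}$, $Q:=[z_1,z_2,z_3]$, and
$Q':=[z_1,z_2,z_4]$. A cycle in $J_*$ contains an arc of weight $-2$, and
its arcs of positive weight contribute at most $2-\varepsilon$. Therefore
\begin{equation}\label{eq:Jstar}
    \ell(Q)=\ell(Q')=-\varepsilon,\qquad
    \ell(C)\leq-\varepsilon\quad\text{for every cycle $C$ in }J_*.
\end{equation}

\subsection{The remaining pairs}

Let $X:=\Ind_n\setminus Z$. We orient the pairs that meet $X$ by the random
tournament argument of Erd\H{o}s~\cite{Erdos1963}.

\begin{lemma}\label{lem:extension}
The pairs meeting $X$ can be oriented so that the following holds. Whenever
$S,S'\subseteq\Ind_n$ are disjoint and $|S|+|S'|\leq5$, there is
$x\in X\setminus(S\cup S')$ with $i\to x$ for all $i\in S$ and $x\to j$ for
all $j\in S'$.
\end{lemma}

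\begin{proof}
It suffices to treat $|S|+|S'|=5$. Orient the pairs independently and
uniformly at random. For given $S,S'$ there are at least $|X|-5\geq4n/5$
candidates $x$. They succeed independently, each with probability $1/32$.
The probability that some $S,S'$ have no successful candidate is at most
$$
    2^5\binom n5\Bigl(\frac{31}{32}\Bigr)^{4n/5}\leq n^5e^{-n/40}<1.
$$
The last inequality holds at $n=1500$, since $5\log1500<37$, and
$n^5e^{-n/40}$ decreases for $n\geq200$.
\end{proof}

Fix such an orientation, and complete $\ell$ by \eqref{eq:orientation}. The
resulting weighting is admissible. In the rest of this section, an
\emph{oriented pair} means a pair that meets $X$.

\subsection{Rigidity}

The tight triangles determine $\ell$ up to scaling and gradients, with a
stability constant independent of $n$.

\begin{proposition}\label{prop:rigid}
Let $h\in\R^E$ satisfy $|h(T)|\leq1$ for every tight triangle $T$ of the
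weighting $\ell$ constructed above. Then there is $f\in\R\ell+\Grad$ with
$\|h-f\|_\infty\leq700$.
\end{proposition}

\begin{proof}
Subtracting an element of $\R\ell+\Grad$ from $h$ does not change its
values on tight triangles.

We first treat the cycles of length two. Let $i\to k$ and $i'\to k'$ be
disjoint oriented pairs. Lemma~\ref{lem:extension} gives $j\in X$ with
$i,i'\to j$ and $j\to k,k'$, and then $l\in X$ with $i,k,i',k',j\to l$. The
four triangles in \eqref{eq:four} are tight, so $|h[i,k]-h[j,l]|\leq4$. The
same holds for $i',k'$, and hence $|h[i,k]-h[i',k']|\leq8$. Any two
oriented pairs are disjoint from a common third one, so their values differ
by at most $16$. Since $\ell[i,j]=-1$ on oriented pairs, we may subtract a
multiple of $\ell$ and assume that
$$
    |h[i,j]|\leq16\qquad\text{for every oriented pair }\{i,j\}.
$$

Next let $\alpha_{ij}:=(h_{ij}-h_{ji})/2$. On oriented pairs we have
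$|h_{ij}-\alpha_{ij}|\leq8$. Suppose that the three pairs of a triple are
oriented transitively. Then one of its two triangles is tight, so
$|\alpha(T)|\leq1+24=25$ for both of them, by antisymmetry. Now let
$\{i,j,k\}$ be any triple whose three pairs are oriented, and choose
$x\in X$ with $i,j,k\to x$. In the identity
$$
    \alpha[i,j,k]=\alpha[i,j,x]+\alpha[j,k,x]+\alpha[k,i,x],
$$
the three triples on the right are transitive. Hence
$|\alpha[i,j,k]|\leq75$. Fix $o\in X$, and subtract a gradient from $h$ so
that $\alpha_{oj}=0$ for all $j\neq o$. Then $\alpha_{ij}=\alpha[o,i,j]$
for $i,j\neq o$, and consequently
$$
    |h_{ij}|\leq83\qquad\text{for both arcs of every oriented pair.}
$$

Consider an arc $(i,j)$ inside $Z$ of weight $1$ or $-2$. Choose $x\in X$
with $i,j\to x$ in the first case, and with $j\to x\to i$ in the second.
The triangle $[i,j,x]$ is tight, so $|h_{ij}|\leq1+2\cdot83=167$.

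Every other arc inside $Z$ is a side of a pentagon. In the $k$th pentagon,
let $\xi_i$ and $\zeta_i$ be the values of $h$ on the $i$th side and the
$i$th chord. Then $|\xi_i+\xi_{i+1}+\zeta_i|\leq1$, and
$$
    2\xi_i=\sum_{j=0}^4(-1)^j(\xi_{i+j}+\xi_{i+j+1}).
$$
Four chords have weight $1$, and the fifth is $e_{k-1}$. If
$|h_{e_{k-1}}|\leq700$, it follows that
$$
    |\xi_i|\leq\tfrac12(5+4\cdot167+700)<700\qquad(1\leq i\leq5).
$$
The arc $e_0$ has weight $1$, and $e_k$ is a side of the $k$th pentagon.
Induction on $k$ completes the proof.
\end{proof}

To pass from all tight triangles to a basis, we maximize a determinant, as
in Auerbach's lemma.

\begin{corollary}\label{cor:basis}
There are a set $\Bas$ of $N$ tight triangles of $\ell$ and a linear map
$R:\R^{\Bas}\to\R^E$ such that, for every $v\in\R^{\Bas}$,
$$
    (Rv)(T)=v_T\quad(T\in\Bas),\qquad \|Rv\|_\infty\leq K\|v\|_\infty.
$$
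\end{corollary}

\begin{proof}
If $h$ vanishes on all tight triangles, Proposition~\ref{prop:rigid}
applies to every multiple of $h$, so $h\in\R\ell+\Grad$. This space has
dimension $n$. The tight triangles therefore span a space of dimension
$n(n-1)-n=N$.

Among the bases of that span consisting of tight triangles, let $\Bas$ have
the largest determinant in absolute value, computed in fixed coordinates on
the span. By Cramer's rule, every tight triangle is a combination of $\Bas$
with coefficients in $[-1,1]$. For $T\in\Bas$, choose $h^T\in\R^E$ with
value $1$ on $T$ and value $0$ on the other members of $\Bas$. Then $h^T$
has absolute value at most $1$ on every tight triangle. By
Proposition~\ref{prop:rigid}, we may take $\|h^T\|_\infty\leq700$. Set
$Rv:=\sum_{T\in\Bas}v_Th^T$.
\end{proof}

\section{The inverse capacity in large orders}
\label{sec:main}

We now let the scale $s$ be an unknown, to be fixed by the value produced
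on $J_*$.

\begin{theorem}\label{thm:main}
Let $n\geq1500$, and let $\Lambda$ be any set of $n^2-n+1$ real numbers.
There is an essentially positive matrix $A\in\R^{n\times n}$ for which
every element of $\Lambda$ is a regular Pareto eigenvalue. These values are
produced by the $n$ singletons, by $n^2-2n$ triples, and by one support of
size four. Consequently,
$$
    q_n=n^2-n+1\qquad\text{for } n\geq1500.
$$
\end{theorem}

\begin{proof}
Take $\ell$, $J_*$, $Q$, $Q'$, $\Bas$, and $R$ from
Section~\ref{sec:rigid}. Label the indices so that $z_1=n$. Since
$n+1+N=n^2-n+1$, we may list the elements of $\Lambda$ as
$$
    d_1<\cdots<d_n<\mu_0<\mu_1<\cdots<\mu_N.
$$
The $d_i$ will be the diagonal entries, and $J_*$ will produce $\mu_0$.

\smallskip
\emph{Normalization of the data.}
For $i\in\Ind_n$ and $\mu\geq\mu_0$, put
$$
    \kappa_i:=\frac1N\sum_{k=1}^N\log(\mu_k-d_i),\qquad
    \beta_i(\mu):=\log(\mu-d_i)-\kappa_i.
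$$
Then $\sum_{k=1}^N\beta_i(\mu_k)=0$ and $\beta_i(\mu_0)<0$. We measure the
spread of the data by
$$
    W:=-\beta_n(\mu_0)
    =\frac1N\sum_{k=1}^N\log\frac{\mu_k-d_n}{\mu_0-d_n}>0.
$$
All terms of this sum are positive, and $(\mu_N-d)/(\mu_0-d)$ increases
with $d<\mu_0$. Hence, for $i\in\Ind_n$ and $1\leq k\leq N$,
\begin{equation}\label{eq:beta}
    |\beta_i(\mu_k)|\leq\log\frac{\mu_N-d_i}{\mu_0-d_i}
    \leq\log\frac{\mu_N-d_n}{\mu_0-d_n}\leq NW.
\end{equation}

\smallskip
\emph{Choice of the assignment.}
A bijection $T\mapsto\mu_T$ from $\Bas$ onto $\{\mu_1,\ldots,\mu_N\}$
defines a vector $y\in\R^{\Bas}$ by
$$
    y_T:=\sum_{i\in V(T)}\beta_i(\mu_T).
$$
By \eqref{eq:beta}, $\|y\|_\infty\leq3NW$. The average of $y$ over all
bijections is the zero vector, so every linear function of $y$ has average
zero. We may therefore fix a bijection for which
\begin{equation}\label{eq:sign}
    (Ry)(Q)+(Ry)(Q')\geq0.
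\end{equation}

\smallskip
\emph{The family of matrices.}
Set
$$
    \eta:=\frac1{12K},\qquad s_0:=\frac{W+1/4}{\varepsilon}.
$$
For $s\geq s_0$ and $u\in[-\eta,\eta]^{\Bas}$, define $A=A(s,u)$ by
$$
    g:=s\ell+R(y+u),\qquad a_{ii}:=d_i,\qquad
    a_{ij}:=e^{\kappa_i+g_{ij}}\quad(i\neq j).
$$
For every cycle $C$ and every $\mu\geq\mu_0$,
\begin{equation}\label{eq:logw}
    \log w_C(\mu)=s\ell(C)+(Ry)(C)+(Ru)(C)-\sum_{i\in V(C)}\beta_i(\mu).
\end{equation}
If $C$ has length at most three, Corollary~\ref{cor:basis} gives
\begin{equation}\label{eq:errors}
    |(Ry)(C)|\leq9KNW,\qquad |(Ru)(C)|\leq3K\eta=\tfrac14.
\end{equation}
We look for a common zero of the $N+1$ continuous functions
$$
    F_T(s,u):=\sum_{C\text{ in }V(T)}w_C(\mu_T)-1\quad(T\in\Bas),
    \qquad F_*(s,u):=\mu_0-r_{J_*}(A).
$$

\smallskip
\emph{The triples.}
Let $T\in\Bas$. By \eqref{eq:logw}, $w_T(\mu_T)=e^{u_T}$. By
\eqref{eq:epsilon}, $s\geq s_0\geq12KNW+3KN$. For each of the four other
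cycles $C$ in $V(T)$, the estimates \eqref{eq:dominant}, \eqref{eq:beta},
and \eqref{eq:errors} yield
$$
    \log w_C(\mu_T)\leq-s+9KNW+\tfrac14+3NW\leq-3KN+\tfrac14\leq-K.
$$
Thus
$$
    e^{u_T}-1\leq F_T(s,u)\leq e^{u_T}-1+4e^{-K}.
$$
Since $K\geq700$, we have $4e^{-K}<1/(24K)=\eta/2\leq1-e^{-\eta}$. It
follows that, for all $s\geq s_0$, the function $F_T$ is negative when
$u_T=-\eta$ and positive when $u_T=\eta$.

\smallskip
\emph{The support of size four.}
Both $Q$ and $Q'$ contain the index $n$, and all $\beta_i(\mu_0)$ are
negative. For these two triangles we therefore have
$-\sum_{i\in V(C)}\beta_i(\mu_0)\geq W$. At $s=s_0$, the relations
\eqref{eq:Jstar}, \eqref{eq:sign}, \eqref{eq:logw}, and \eqref{eq:errors}
give
$$
    \tfrac12\bigl(\log w_Q(\mu_0)+\log w_{Q'}(\mu_0)\bigr)
    \geq-\varepsilon s_0-\tfrac14+W=-\tfrac12.
$$
By the inequality of arithmetic and geometric means,
$$
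    w_Q(\mu_0)+w_{Q'}(\mu_0)\geq2e^{-1/2}>1.
$$
Lemma~\ref{lem:cycles}(ii) shows that $F_*(s_0,u)<0$ for every $u$.

On the other hand, every cycle $C$ in $J_*$ has negative weight. Hence
$w_C(\mu_0)\to0$ as $s\to\infty$, uniformly in $u$. By
Lemma~\ref{lem:cycles}(iii), there is $s_1>s_0$ with $F_*(s_1,u)>0$ for
every $u$.

\smallskip
The Poincar\'e--Miranda theorem now applies on
$[s_0,s_1]\times[-\eta,\eta]^{\Bas}$. At a common zero we have
$r_{J_*}(A)=\mu_0$, and Lemma~\ref{lem:cycles}(i) gives $r_{V(T)}(A)=\mu_T$
for all $T\in\Bas$. The singletons produce $d_1,\ldots,d_n$. All these
productions are regular because $A$ is essentially positive. The formula
for $q_n$ follows with Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
The two terms of $s_0$ serve different kinds of data. When the $\mu_k$ are
spread over many scales, $W$ is large, and the choice \eqref{eq:sign} turns
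this spread into a large value of $s$. When they are clustered, $W$ is
close to zero. It is then the factor $2$ contributed by the two triangles
$Q$ and $Q'$ that keeps $s$ large.
\end{remark}

For positive data the diagonal entries are positive as well, and the
theorem becomes a statement of Perron--Frobenius theory.

\begin{corollary}\label{cor:perron}
For $n\geq1500$, any $n^2-n+1$ distinct positive numbers are the spectral
radii of principal submatrices of order at most four of a single entrywise
positive matrix of order $n$.
\end{corollary}

\section{Realizations of whole spectra}
\label{sec:whole}

To obtain $\Pi(A)=\Lambda$, we move all unwanted values out of an interval
and then discard them. Two additional indices suffice for the second step.

\begin{lemma}\label{lem:filter}
Let $\gamma<\alpha<\beta$, and let $B$ be a real square matrix with
$\Pi(B)\subseteq[\gamma,\infty)$. With $\mathbf 1$ the all-ones vector, set
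$$
    A:=
    \begin{pmatrix}
        B&0&0\\
        \mathbf 1^\top&\alpha&0\\
        -\mathbf 1^\top&\beta-\alpha&\gamma
    \end{pmatrix}.
$$
Then $\Pi(A)=\{\gamma,\alpha\}\cup\bigl(\Pi(B)\cap(\alpha,\beta]\bigr)$.
\end{lemma}

\begin{proof}
Let $(x,y,z)\neq0$, with $y,z\in\R$, solve \eqref{eq:eicp} for $A$ and
$\lambda$. Put $\xi:=\mathbf 1^\top x$. The last two components of the
slack are
$$
    \xi+(\alpha-\lambda)y
    \qquad\text{and}\qquad
    -\xi+(\beta-\alpha)y+(\gamma-\lambda)z.
$$
If $x=0$, complementarity gives $\lambda=\alpha$ when $y>0$, and
$\lambda=\gamma$ when $y=0$.

Suppose that $x\neq0$. Then $\xi>0$ and $\lambda\in\Pi(B)$, so
$\lambda\geq\gamma$. As the last component is nonnegative,
$\xi\leq(\beta-\alpha)y$. In particular $y>0$, and complementarity gives
$\xi=(\lambda-\alpha)y$. Hence $\alpha<\lambda\leq\beta$.

Conversely, the last two singletons produce $\alpha$ and $\gamma$. If
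$\lambda\in(\alpha,\beta]$ and $x\neq0$ solves \eqref{eq:eicp} for $B$,
then $\bigl(x,\ \mathbf 1^\top x/(\lambda-\alpha),\ 0\bigr)$ solves it for
$A$.
\end{proof}

For the first step we use a weighting for which the behaviour of every
support can be read off.

\begin{theorem}\label{thm:whole}
Let $n\geq6$, and let $\Lambda\subset\R$ satisfy
$1\leq|\Lambda|\leq(n-4)(n-5)+2$. Then there is $A\in\R^{n\times n}$ with
$$
    \Pi(A)=\Lambda.
$$
\end{theorem}

\begin{proof}
The Pareto spectrum of a diagonal matrix is the set of its diagonal
entries, which settles the case $|\Lambda|\leq2$. Let $\Lambda$ consist of
$\lambda_1<\cdots<\lambda_p$ with $p\geq3$, and put $m:=n-4$.

We work with the $m+2$ indices $1,\ldots,m,v,v'$. Set
$\ell_{vv'}=\ell_{v'v}:=-1$ and
\begin{gather*}
    \ell_{vi}:=-1,\qquad\ell_{iv}:=0,\qquad
    \ell_{v'i}:=3i-1,\qquad\ell_{iv'}:=-3i\qquad(1\leq i\leq m),\\
    \ell_{ij}:=1,\qquad\ell_{ji}:=1-3(j-i)\qquad(1\leq i<j\leq m).
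\end{gather*}
This weighting is admissible. Let $\Bas$ consist of the $m(m-1)$ triangles
$[v,i,j]$ and $[v',j,i]$ with $1\leq i<j\leq m$. They are tight. They are
linearly independent, because each contains an arc inside $\Ind_m$ that
belongs to no other.

Choose a surjection $T\mapsto\mu_T$ from $\Bas$ onto
$\{\lambda_3,\ldots,\lambda_p\}$. Apply Proposition~\ref{prop:transfer}
with all diagonal entries equal to $\lambda_1$, and call the resulting
matrix $B$. For fixed $\mu>\lambda_1$, its cycles satisfy
$\log w_C(\mu)=s\ell(C)+O(1)$ as $s\to\infty$. Let $J$ be a support that
does not contain both $v$ and $v'$. There are three cases.

If $J$ consists of one of $v,v'$ and two indices of $\Ind_m$, then $J=V(T)$
for some $T\in\Bas$, and $r_J(B)=\mu_T$.

If $J$ contains one of $v,v'$ and three indices $i<j<k$ of $\Ind_m$, then
one of the cycles $[v,i,j,k]$ and $[v',k,j,i]$ lies in $J$. Both have
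weight $1$. By Lemma~\ref{lem:cycles}(ii), $r_J(B)>\lambda_p$ for large
$s$.

Otherwise $|J|\leq2$ or $J\subseteq\Ind_m$, and every cycle in $J$ has
negative weight. For $|J|\leq2$ this is admissibility. Inside $\Ind_m$, an
arc that raises the index by $t$ has weight at most $t$, an arc that lowers
it by $t$ has weight at most $-2t$, and the total rise along a cycle equals
the total fall. By Lemma~\ref{lem:cycles}(iii), $r_J(B)<\lambda_2$ for
large $s$.

Fix such an $s$, and increase the entry of $B$ in position $(v,v')$ until
$w_{[v,v']}(\lambda_p)>1$. The values just considered do not change. Every
support containing both $v$ and $v'$ now produces a value larger than
$\lambda_p$. Therefore
$$
    \Pi(B)\subseteq[\lambda_1,\infty),\qquad
    \Pi(B)\cap(\lambda_2,\lambda_p]=\{\lambda_3,\ldots,\lambda_p\}.
$$
Lemma~\ref{lem:filter}, with $\gamma=\lambda_1$, $\alpha=\lambda_2$, and
$\beta=\lambda_p$, gives the required matrix of order $m+4=n$.
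\end{proof}

Together with the dimension bound, this determines the order needed for an
arbitrary spectrum up to an additive constant.

\begin{corollary}\label{cor:order}
Every set of $p\geq1$ real numbers is the Pareto spectrum of a matrix of
order $\lceil\sqrt p\,\rceil+5$. For almost every
$(\lambda_1,\ldots,\lambda_p)\in\R^p$, no matrix of order less than
$\sqrt p$ has all of $\lambda_1,\ldots,\lambda_p$ as Pareto eigenvalues.
\end{corollary}

\begin{proof}
If $n=\lceil\sqrt p\,\rceil+5$, then $n\geq6$ and $(n-4)(n-5)\geq p$, so
Theorem~\ref{thm:whole} applies. If $n<\sqrt p$, then $n^2-n+1<p$, so
Proposition~\ref{prop:upper} applies.
\end{proof}

\section{Conclusion}

A matrix of order $n$ can have exponentially many Pareto eigenvalues, but
the number that can be prescribed arbitrarily is $n^2-n+O(1)$. It is
exactly $n^2-n+1$ for $n\leq3$ and for $n\geq1500$. In these orders the
inverse problem passes from being solvable for all data to being solvable
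for almost none when a single value is added. For whole spectra the
corresponding number is $n^2-O(n)$.

Two questions are left open. The first is whether $q_n=n^2-n+1$ for
$4\leq n<1500$. We have not optimized the constant $1500$, but our
construction needs $n^2-2n$ distinct triples and so cannot cover $n=4$,
where the question is whether thirteen values can always be prescribed. The
second is whether, for large $n$, every set of $n^2-n+1$ real numbers is
the whole Pareto spectrum of a matrix of order $n$. A spectrum whose values
are all regular and uniquely produced has odd cardinality
\cite[Theorem~3.2]{Adly2026b}. Since $n^2-n+1$ is always odd, parity
presents no obstacle.

\begin{thebibliography}{99}

\bibitem{Adly2026a}
S.~Adly, \emph{Support profiles of full-capacity Pareto spectra of order
three}, arXiv:2607.23320, 2026.

\bibitem{Adly2026b}
S.~Adly, \emph{The maximum number of Pareto eigenvalues of a real matrix of
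order four is 23}, arXiv:2607.29580, 2026.

\bibitem{AdlyLe2023}
S.~Adly and M.~H. Le, \emph{Solving inverse Pareto eigenvalue problems},
Optim. Lett. \textbf{17} (2023).

\bibitem{AkianBapatGaubert1998}
M.~Akian, R.~Bapat, and S.~Gaubert, \emph{Asymptotics of the Perron
eigenvalue and eigenvector using max-algebra}, C. R. Acad. Sci. Paris
S\'er.~I Math. \textbf{327} (1998), 927--932.

\bibitem{BaillonSeeger2020}
J.-B. Baillon and A.~Seeger, \emph{New results on Pareto spectra}, Linear
Algebra Appl. \textbf{588} (2020), 338--363.

\bibitem{BaillonSeeger2021}
J.-B. Baillon and A.~Seeger, \emph{On the maximal number of Pareto
eigenvalues in a matrix of given order}, Linear Multilinear Algebra
\textbf{69} (2021).

\bibitem{BCR1998}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, Berlin, 1998.

\bibitem{Erdos1963}
P.~Erd\H{o}s, \emph{On a problem in graph theory}, Math. Gaz. \textbf{47}
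(1963), 220--223.

\bibitem{Friedland1986}
S.~Friedland, \emph{Limit eigenvalues of nonnegative matrices}, Linear
Algebra Appl. \textbf{74} (1986), 173--178.

\bibitem{GajardoSeeger2012}
P.~Gajardo and A.~Seeger, \emph{Reconstructing a matrix from a partial
sampling of Pareto eigenvalues}, Comput. Optim. Appl. \textbf{51} (2012),
1119--1135.

\bibitem{GajardoSeeger2013}
P.~Gajardo and A.~Seeger, \emph{Solving inverse cone-constrained eigenvalue
problems}, Numer. Math. \textbf{123} (2013), 309--331.

\bibitem{HornJohnson2013}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge
University Press, 2013.

\bibitem{Kulpa1997}
W.~Kulpa, \emph{The Poincar\'e--Miranda theorem}, Amer. Math. Monthly
\textbf{104} (1997), 545--550.

\bibitem{Seeger1999}
A.~Seeger, \emph{Eigenvalue analysis of equilibrium processes defined by
linear complementarity conditions}, Linear Algebra Appl. \textbf{292}
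(1999), 1--14.

\bibitem{SeegerVicente2011}
A.~Seeger and J.~Vicente-P\'erez, \emph{On cardinality of Pareto spectra},
Electron. J. Linear Algebra \textbf{22} (2011), 758--766.

\bibitem{Stouffer1924}
E.~B. Stouffer, \emph{On the independence of principal minors of
determinants}, Trans. Amer. Math. Soc. \textbf{26} (1924), 356--368.

\end{thebibliography}

\end{document}
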